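**Operations research.** — ***The Three Duality States of Kullback-Leibler Estimation from One Minimizing Sequence.***

Claude

*Autonomous unpublished manuscript*

RIASSUNTO. — Si dà una dimostrazione breve ed elementare del teorema di dualità di Charnes e Cooper per la stima di Kullback-Leibler discreta e finita, con pesi positivi e vincoli lineari. I tre stati di dualità si ricavano da un solo passaggio al limite, senza programmazione lineare né teoremi di separazione.

SUMMARY. — We give a short elementary proof of the Charnes-Cooper duality theorem for finite discrete Kullback-Leibler estimation with positive weights and linear constraints. The three duality states are obtained from a single limit, without linear programming or separation theorems.

## 0. INTRODUCTION

In [1, Theorem 4] Charnes and Cooper classified the dual pairs formed by a finite Kullback-Leibler estimation problem and the unconstrained minimization of a positive sum of exponentials minus a linear form. The constraints may be inconsistent, consistent only on the boundary of the orthant, or satisfied by a positive vector. The unconstrained problem is then, respectively, unbounded, bounded without a minimum, or solvable, and in the last two cases the optimal values agree. Their proof uses three auxiliary pairs of linear programs, several extractions of subsequences, and strict complementarity. The theory was pursued in [2] and [3].

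The shortest earlier route known to us starts from the constrained problem, as in the theory of information projections [4], [5], [6]. For the full theorem it takes five separate arguments. Compactness gives an optimum. The infinite slope of $x\ln x$ at zero shows that its support is maximal. A multiplier argument gives its exponential form. A further limit, with perturbed constraints, closes the duality gap on the boundary. Finally, Farkas' lemma deals with inconsistency. One may instead quote conjugate duality [7], but the work then lies in the quoted theorems.

In this paper we prove the whole theorem from one limit. When the unconstrained infimum is finite, the exponential terms converge along any minimizing sequence. Their limit satisfies the constraints, is the unique optimum, and has maximal support, and the classification is read off from it. We use only the Cauchy criterion, the inequality $\ln x\le x-1$, the vanishing of the gradient at a free minimum, and the closedness of subspaces of $\mathbb R^m$. No subsequence, multiplier rule or theorem of the alternative is needed.

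The ingredients have a history. The use of a midpoint identity to show that an optimizing sequence is Cauchy comes from the projection theorem in Hilbert space. Csiszár [4] carried it over to the Kullback-Leibler divergence, and Csiszár and Matúš [8] to the likelihood side. Their papers [8], [9], [10] are the closest to ours, and establish the convergence of such sequences in far greater generality. Their description of the boundary case rests on convex duality and on convex or conic cores. Our identity (1.3) is the inequality (2.1) of [1] with its remainder retained; see [11] for a recent account of such identities. Formula (1.4) is a form of the Pythagorean identity of [4]. Near-minimizers of an exponential sum also appear in the variational proof of Gordan's theorem in [12, §2.2].

What we offer is the proof assembled from these ideas: the limit is formed before anything is known about the constraints, and a translation shows that it satisfies them. Sections 1 and 2 contain this proof and use no result from the works cited. Sections 3 and 4 draw two consequences.

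## 1. THE LIMIT OF A MINIMIZING SEQUENCE

Let $A=(a_{ij})$ be any real $m\times n$ matrix, with rows $a_1,\dots,a_m$. Let $b\in\mathbb R^n$ and $c_1,\dots,c_m>0$. Put $u_i(z)=c_ie^{a_iz}$. The two problems are to minimize over $\mathbb R^n$

$$\mathscr C(z)=\sum_i u_i(z)-b^Tz,$$

and to maximize, with $0\ln 0=0$,

$$v(\delta)=\sum_i\Big(\delta_i-\delta_i\ln\frac{\delta_i}{c_i}\Big)\qquad\text{over}\qquad \Delta=\{\delta\ge0:\ \delta^TA=b^T\}.$$

We need two identities. Since $u_i\big(\frac{z+w}2\big)=\sqrt{u_i(z)u_i(w)}$,

$$\mathscr C(z)+\mathscr C(w)-2\,\mathscr C\Big(\frac{z+w}2\Big)=\sum_i\Big(\sqrt{u_i(z)}-\sqrt{u_i(w)}\Big)^2. \tag{1.1}$$

For the second, define for $s,t\ge0$

$$k(s,t)=t-s+s\ln\frac st, \tag{1.2}$$

where $k(0,t)=t$, and $k(s,0)=+\infty$ if $s>0$. For fixed $s$ this is a continuous function of $t\ge 0$, the value $+\infty$ being allowed. Because $\ln x<x-1$ for positive $x\ne1$, it is nonnegative and vanishes exactly when $s=t$. If $\delta\in\Delta$, then $b^Tz=\sum_i\delta_i\,a_iz=\sum_i\delta_i\ln(u_i(z)/c_i)$. Hence

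$$\mathscr C(z)-v(\delta)=\sum_i k\big(\delta_i,u_i(z)\big)\qquad(\delta\in\Delta,\ z\in\mathbb R^n). \tag{1.3}$$

THEOREM 1. *Suppose that $\mu=\inf\mathscr C$ is finite, and let $\mathscr C(z^p)\to\mu$. Then $u(z^p)$ converges to a point $\hat\delta\in\Delta$, and*

$$\mu-v(\delta)=\sum_i k(\delta_i,\hat\delta_i)\qquad\text{for all }\delta\in\Delta. \tag{1.4}$$

*Proof.* By (1.1),

$$\sum_i\Big(\sqrt{u_i(z^p)}-\sqrt{u_i(z^q)}\Big)^2\le\mathscr C(z^p)+\mathscr C(z^q)-2\mu\longrightarrow0\qquad(p,q\to\infty).$$

So $u(z^p)$ has a limit $\hat\delta\ge0$. For any fixed $h\in\mathbb R^n$,

$$\mu\le\mathscr C(z^p+h)=\mathscr C(z^p)+\sum_iu_i(z^p)\,(e^{a_ih}-1)-b^Th,$$

and in the limit

$$0\le\sum_i\hat\delta_i\,(e^{a_ih}-1)-b^Th.$$

The right side vanishes at $h=0$, so it has a minimum there. Its gradient at that point, $\hat\delta^TA-b^T$, is therefore zero. Thus $\hat\delta\in\Delta$. Putting $z=z^p$ in (1.3) and letting $p\to\infty$ gives (1.4). ∎

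## 2. THE THREE DUALITY STATES

When $\Delta\neq\varnothing$, let $D$ be the set of indices $i$ such that $\delta_i>0$ for some $\delta\in\Delta$, and let $R$ consist of the other indices. Write $A_D$ for the matrix with rows $a_i$, $i\in D$, and

$$\mathscr C_D(z)=\sum_{i\in D}u_i(z)-b^Tz.$$

A vector is called *positive* if all its coordinates are positive.

THEOREM 2 (Charnes and Cooper). *For any $A$ and $b$, and any positive $c$, exactly one of the following holds.*

1. *$\Delta$ is empty and $\inf\mathscr C=-\infty$.*

2. *$\Delta$ is nonempty but contains no positive vector, and $\mathscr C$ has a finite infimum which is not attained. In this case $R\ne\varnothing$, every $\delta\in\Delta$ vanishes on $R$, and*
$$\inf\mathscr C=\max_\Delta v=\min\mathscr C_D .$$

3. *$\Delta$ contains a positive vector and $\mathscr C$ attains its infimum. In this case:*

   (i) $\min\mathscr C=\max_\Delta v$;

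   (ii) *if $z^*$ minimizes $\mathscr C$, then $u(z^*)$ belongs to $\Delta$ and maximizes $v$ there;*

   (iii) *if $\delta^*$ maximizes $v$ on $\Delta$, then the system $a_iz=\ln(\delta_i^*/c_i)$, $1\le i\le m$, is solvable, and each of its solutions minimizes $\mathscr C$.*

*In states* (2) *and* (3) *the maximizer of $v$ is unique and its support is $D$.*

*Proof.* The three conditions on $\Delta$ are exclusive and exhaustive. If $\Delta$ is empty, Theorem 1 forces $\inf\mathscr C=-\infty$, which is state (1).

Suppose that $\Delta$ is nonempty. Then $\mu=\inf\mathscr C$ is finite by (1.3), and we take $z^p$ and $\hat\delta$ as in Theorem 1. The right side of (1.4) is zero for $\delta=\hat\delta$ and positive otherwise. So $\hat\delta$ is the unique maximizer of $v$, and $v(\hat\delta)=\mu$. The left side of (1.4) is finite, so $\delta_i>0$ implies $\hat\delta_i>0$. Hence the support of $\hat\delta$ is $D$. In particular, $\Delta$ contains a positive vector if and only if $R=\varnothing$.

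For $i\in D$ we have $a_iz^p\to\ln(\hat\delta_i/c_i)$. The range of $A_D$ is a subspace, hence closed. Therefore the system

$$a_iz=\ln(\hat\delta_i/c_i),\quad\text{that is,}\quad u_i(z)=\hat\delta_i\qquad(i\in D) \tag{2.1}$$

has a solution. (If $D$ is empty, every $z$ is one.) Now take $\delta=\hat\delta$ in (1.3), and subtract from both sides the terms $k(0,u_i(z))=u_i(z)$, $i\in R$:

$$\mathscr C_D(z)=\mu+\sum_{i\in D}k\big(\hat\delta_i,u_i(z)\big).$$

Thus $\min\mathscr C_D=\mu$, and the minimizers of $\mathscr C_D$ are exactly the solutions of (2.1).

If $R\ne\varnothing$, then $\mathscr C(z)>\mathscr C_D(z)\ge\mu$ for every $z$, and we are in state (2). If $R=\varnothing$, then $\mathscr C=\mathscr C_D$, and the preceding paragraph gives state (3) with (i), (ii) and (iii). ∎

## 3. THE BALANCE EQUATIONS

The same identity connects the two problems with equations of generalized Cobb-Douglas type.

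COROLLARY 1. *For positive $c$, the equations*

$$\sum_i c_i\,a_{ij}\,t_1^{a_{i1}}\cdots t_n^{a_{in}}=b_j\qquad(1\le j\le n) \tag{3.1}$$

*have a positive solution $t$ if and only if state* (3) *holds. Their positive solutions are given by $t_j=e^{z_j}$, where $z$ minimizes $\mathscr C$.*

*Proof.* With $t_j=e^{z_j}$, the system (3.1) says that $u(z)\in\Delta$. This holds at every minimizer, by (ii). Conversely, if $u(z)\in\Delta$, then (1.3) gives $\mathscr C(z)=v(u(z))\le\mathscr C(w)$ for all $w$. ∎

## 4. THE LINEAR ALTERNATIVES

In [1] the infimum of state (2) is reached along a ray supplied by strict complementarity. Our proof did not need this ray, but it yields one.

COROLLARY 2. *Suppose that $\Delta\ne\varnothing$. There is a vector $y$ with $a_iy=0$ for $i\in D$ and $a_iy<0$ for $i\in R$. For any solution $\hat z$ of* (2.1), *$\mathscr C(\hat z+\rho y)\to\inf\mathscr C$ as $\rho\to\infty$.*

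*Proof.* The vectors $A_D(z^p-\hat z)$ tend to zero. Applying to them a linear right inverse of $A_D$, defined on its range, we obtain $w^p\to0$ with $A_Dw^p=A_D(z^p-\hat z)$. For $i\in R$ we have $u_i(z^p)\to0$, that is, $a_iz^p\to-\infty$. So $y=z^p-\hat z-w^p$ has the required signs when $p$ is large. Since $b^Ty=\hat\delta^TAy=0$,

$$\mathscr C(\hat z+\rho y)=\mu+\sum_{i\in R}u_i(\hat z)\,e^{\rho\,a_iy}\longrightarrow\mu. \qquad ∎$$

For $b=0$ the set $\Delta$ is never empty. Every matrix $A$ therefore admits $\hat\delta\ge0$ and $y$ with $\hat\delta^TA=0$, $Ay\le0$ and $\hat\delta-Ay$ positive. This is Tucker's theorem [13].

Apply it to $A$ with an arbitrary row $-b^T$ appended. If the last coordinate of $\hat\delta$ is positive, then $b^T$ is a nonnegative combination of the rows of $A$. Otherwise $Ay\le0$ and $b^Ty>0$. This is Farkas' lemma. The linear alternatives underlying the proof in [1] are thus consequences of the present one.
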